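# How Often To Guide Your Learner: The Intervention Complexity of Imitating a Stochastic Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

In active imitation learning, a teacher watches a student and sometimes overrides its action, often when the expert's Q-function shows a large gap. We determine how many interventions are needed, up to logarithmic factors, when a stochastic and possibly sub-optimal expert lies in the student's policy class $\Pi$. Let $H$ be the horizon, $[0,R]$ the range of the return, $\epsilon$ the target sub-optimality, and $\kappa=R\sqrt H/\epsilon$. The minimax number of interventions is $\kappa^2\log|\Pi|$ if the teacher sees only sampled expert actions, $\kappa\log|\Pi|$ if it also sees the expert's values, and $\log|\Pi|$ if it also sees the expert's action probabilities. Values therefore give exactly a quadratic saving in $\kappa$. Our algorithm attains this saving with at most one correction per episode. It needs no recoverability condition and no assumption on the distribution of the gaps, and its student never observes a reward or a value. The lower bounds hold for every teacher that does not know $\Pi$, including teachers that use interventions as coded messages.

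## 1 Introduction

Imitation Learning (IL) trains a policy from the actions of an expert, and a basic cost is the number of expert actions delivered to the learner. For a stochastic expert in a finite class $\Pi$, Behavior Cloning (BC) with the logarithmic loss uses $O(R^2\log|\Pi|/\epsilon^2)$ trajectories of $H$ actions each. Querying the expert on the learner's own states, as in DAgger [1], cannot remove the factor $1/\epsilon^2$ in general [2].

Intervention methods try to lower this cost by letting a teacher choose which actions to supply. Liu et al. [3] formulate that choice as a teaching problem. Their method, AdapMen, intervenes when the expert's action has a sufficiently higher Q-value than the student's, and it uses far fewer expert actions in experiments. Its analysis assumes a deterministic expert, and its improved rate requires the Q-value gap to be sub-exponential at the scale of the optimization error. The question behind the method remains: **how much expert involvement can a teacher save by knowing the expert's values?**

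Stochastic experts make this question hard in two ways. Actions selected for their high value are a biased sample of the expert, so the usual analysis of cloning does not apply. Moreover, even a perfect student often draws a worse action than the expert does. Correcting all such draws moves training away from the states that the student will visit alone.

We answer the question with matching upper and lower bounds, listed in Table 1. Our method, **On**e **C**orrection per **E**pisode (OnCE), lets the teacher accumulate Q-value gaps and intervene when their sum crosses a random threshold. The student learns from both the rejected action and its replacement. The selection bias then becomes useful, because the student's loss in value equals an expectation over the corrections it receives.

| Method | Expert | Expert actions delivered |
|---|---|---|
| BC [2] | stochastic | $O(HR^2\log\lvert\Pi\rvert/\epsilon^2)$ |
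| Stagger [4] | deterministic, $\mu$-recoverable | $O(\mu H\log\lvert\Pi\rvert/\epsilon)$ |
| Best teacher with sampled actions | stochastic | $\tilde\Theta(HR^2\log\lvert\Pi\rvert/\epsilon^2)$ |
| **Best teacher with values (OnCE)** | stochastic | $\tilde\Theta(\sqrt H R\log\lvert\Pi\rvert/\epsilon)$ |
| Best teacher with probabilities | stochastic | $\tilde\Theta(\log\lvert\Pi\rvert)$ |

*Table 1: Expert involvement for sub-optimality $\epsilon$. The last three rows are Corollary 5.3.*

Our main contributions are the upper bound for OnCE and the lower bounds against arbitrary teachers. The other two upper bounds follow from standard arguments. We also treat misspecified classes, give a condition under which the factor $\sqrt H$ disappears, and provide an efficient student for softmax policies.

## 2 Related Work

**Imitation Learning.** Foster et al. [2] establish the rate $1/\sqrt N$ for stochastic experts and general classes, where $N$ counts trajectories. Lee et al. [5] give a horizon-free on-policy counterpart. Li and Zhang [4] obtain the rate $\mu H\log|\Pi|/N$ from one query per episode for deterministic experts. Rates of order $1/N$ for stochastic experts are known in other settings: in expectation for tabular problems [6], for regularized objectives [7], and when the learner may return several responses [8]. Viano et al. [9] assume that the learner can represent the expert's Q-function. AggreVaTe [10] shows values to the learner, and demonstration-regularized reinforcement learning [11] shows it rewards. Our student has neither a value class nor these observations.

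**Human-in-the-loop.** HG-DAgger [12] lets a human decide when to take control, and RLIF [13] turns interventions into rewards. Comparing the Q-values of expert and learner actions underlies both the Q-filter [14] and AdapMen [3], the closest work to ours. Randomized intervention has been studied empirically in distillation [15]. Teaching a learner whose class is unknown was studied for classification by Dasgupta et al. [16]. We know of no earlier matching bounds on the number of interventions for stochastic experts.

**Techniques.** Our student uses the Prod update [17] with a clipped version of the pairwise log-ratio from direct preference optimization [18]. Learning from an improved action is the idea of coactive learning [19], which assumes a linear utility. Our teacher is motivated by the law of total variance, also used in [2]. The lower bounds are related to the communication cost of detecting weak correlations [20, 21]. Here only the teacher's messages are scarce, so we prove a one-sided bound.

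## 3 Background

Consider a finite MDP $(\mathcal S,\mathcal A,\mathcal P,H,r,\rho)$. The time step is part of the state, and every state is reachable. Rewards are nonnegative, and every feasible trajectory has return in $[0,R]$. **From now on we rescale so that $R=1$**, and thus $\kappa=\sqrt H/\epsilon$.

Write $J(\pi)$ for the expected return of $\pi$ and $d^\pi$ for its state distribution averaged over time. The expert $\pi^*$ is an arbitrary stochastic policy with value functions $Q$ and $V$. We set
$$\mu=\max_{s,a,b}\,[Q(s,b)-Q(s,a)]\le 1 .$$
A mixture of policies draws one component and follows it for the whole episode. Logarithms are natural, $x_+=\max\{x,0\}$, and $x_-=(-x)_+$.

## 4 Teacher-Student Interaction Model

Training lasts $N$ episodes. At each step both parties see the state $s_h$, and the student proposes an action $a_h$. The teacher either stays silent or **intervenes** by naming the action to execute. The student sees the interventions but no rewards, and finally outputs a policy or mixture $\hat\pi$. As in [3], we count the actions that the teacher delivers. Watching is free.

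**Definition 4.1.** At each visited state $s_h$:

- an *action teacher* privately observes a fresh sample $b_h\sim\pi^*(\cdot|s_h)$;
- a *value teacher* also observes $r(s_h,\cdot)$, $Q(s_h,\cdot)$ and $V(s_h)$;
- a *policy teacher* observes all of these and $\pi^*(\cdot|s_h)$.

A *protocol* is a pair of strategies. Only the student's strategy may depend on $\Pi$. Both parties may use unlimited memory and shared randomness. The student may attach a $\sigma$-bit message to each proposal, such as a request for help. Our algorithms use $\sigma=0$.

We now derive OnCE. By the policy difference lemma [22], the sub-optimality of a student is the expected sum of $Q(s_h,b_h)-Q(s_h,a_h)$ along its own trajectory. Fix a state, and let $a\sim q$ and $b\sim p$ be independent student and expert actions. Suppose for now that both distributions have full support. Put
$$g(a,b)=(Q(s,b)-Q(s,a))_+,\qquad z=\log\frac{p(b)q(a)}{q(b)p(a)}.$$
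Exchanging $a$ and $b$ gives
$$\mathbb E[Q(s,b)-Q(s,a)]=\mathbb E[g(a,b)-g(b,a)]=\mathbb E\big[g(a,b)(1-e^{-z})\big].\tag{1}$$
If the teacher intervenes with probability proportional to $g$, the student only needs to keep the sum of $1-e^{-z}$ over its corrections small. It can evaluate $z$ for every candidate expert without knowing $Q$.

**The student.** Let $N\ge3$, $\gamma=1/(NH)$, $L=\log(NH)$ and $\eta=1/(4L)$. For $u,v\ge0$ define
$$\ell(u,v)=\log\frac{u+\gamma v}{v+\gamma u}\in[-L,L],\qquad \ell(0,0)=-L .$$
This function is continuous and nonincreasing in $v$. The student keeps weights $w_n$ on $\Pi$, starting from $w_1\equiv1/|\Pi|$. In episode $n$ it plays a solution of the concave problem
$$\pi_n(\cdot|s)\in\arg\max_{q\in\Delta(\mathcal A)}\ \sum_{a}\sum_{\pi\in\Pi}w_n(\pi)\int_0^{q(a)}\ell(\pi(a|s),v)\,dv .\tag{2}$$
If $a$ is replaced by $b$ at state $s$, it sets
$$z_n(\pi)=\ell\big(\pi(b|s),\pi_n(b|s)\big)-\ell\big(\pi(a|s),\pi_n(a|s)\big).\tag{3}$$
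If there is no intervention, it sets $z_n(\pi)=0$. It then updates $w_{n+1}(\pi)=w_n(\pi)(1+\eta z_n(\pi))$.

**The teacher.** Intervening at most once ensures that the correction occurs on the student's own trajectory. To make its probability proportional to the gap, the teacher needs a bound on the sum of the gaps in an episode.

Under the expert, the predicted return is a bounded martingale, so this sum is $O(\sqrt H)$ on average. A student that repeatedly loses and regains value can make it of order $H$. The teacher therefore tracks the squared gaps. As they accumulate, it gives more weight to steps where the predicted return is high, so that such oscillation is also corrected. Set
$$\Lambda=\min\{3\mu H,\ 13\sqrt{H\log N}\},$$
where $\mu$ may be replaced by any upper bound, such as $1$.

> **Algorithm 1: OnCE.** For $n=1,\dots,N$:
>
> 1. The student fixes $\pi_n$ by (2).
> 2. The teacher draws $U$ uniformly from $[0,\Lambda)$ and sets $S_0=X_0=0$ and $c_0=1/N$.
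> 3. For $h=1,\dots,H$, with $a_h\sim\pi_n(\cdot|s_h)$ and $b_h\sim\pi^*(\cdot|s_h)$:
>    - Set $g_h=(Q(s_h,b_h)-Q(s_h,a_h))_+$, $\ \omega_h=1+2c_{h-1}X_{h-1}$ and $S_h=S_{h-1}+\omega_hg_h$.
>    - If $S_h>U$, intervene with $b_h$ and stay silent for the rest of the episode.
>    - Otherwise set $X_h=\sum_{k<h}r(s_k,a_k)+Q(s_h,a_h)$ and $c_h=c_{h-1}(1+g_h^2/16)$. If $c_h\ge1$, stay silent for the rest of the episode.
> 4. The student updates its weights using (3).
>
> Output the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_N$.

## 5 Analysis

We first bound the sub-optimality of OnCE. All proofs are in Appendix A.

**Theorem 5.1.** *Fix any MDP, expert $\pi^*$, finite class $\Pi$ and comparator $\bar\pi\in\Pi$. OnCE makes at most $N$ interventions, and with probability at least $1-\delta$,*
$$J(\pi^*)-J(\hat\pi)\le\frac{4L\Lambda\log(|\Pi|/\delta)+15}{N}+22L\mu H\epsilon_b,$$
*where $\epsilon_b=\frac1N\sum_n\mathbb E_{s\sim d^{\pi_n}}D_{\rm TV}(\pi^*(\cdot|s),\bar\pi(\cdot|s))$. In particular, if $\pi^*\in\Pi$, then*
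$$J(\pi^*)-J(\hat\pi)=\tilde O\!\left(\frac{\min\{\mu H,\sqrt H\}\,\log(|\Pi|/\delta)}{N}\right).$$

**Remark 1.** The bound does not depend on $|\mathcal S|$, $|\mathcal A|$ or the complexity of $Q$. Up to logarithms, it is never larger than the bound of Stagger [4], and it covers stochastic experts. The improvement relies on a teacher that watches every step, which Stagger does not use.

Next we show that no teaching strategy does substantially better. Assign the exponent $j=2$ to action teachers, $j=1$ to value teachers and $j=0$ to policy teachers.

**Theorem 5.2.** *Let $H$ be odd, $\epsilon\le10^{-3}$ and $M\ge((\sigma+1)NH\kappa)^{10}$. For each type of teacher there are finite state and action spaces, with dynamics known to both parties, for which the following holds. Suppose a protocol uses $N$ episodes and at most $m$ interventions. Suppose also that it achieves $J(\pi^*)-J(\hat\pi)\le\epsilon$ with probability at least $1/2$ for every reward, every class with $|\Pi|\le M$ and every $\pi^*\in\Pi$. Then*
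$$m\ge\frac{\kappa^{j}\log M}{5\cdot10^4\,\log(NH\kappa)} .$$

**Remark 2.** The teacher need not use thresholds, and the actions it names need not come from the expert. The case $j=1$ covers the value criterion of [3], with the student's action distribution sent as a finite-precision message. The case $j=2$ covers rules based on novelty, ensemble variance or disagreement with a sampled expert action. In the worst case, these rules save only a logarithmic factor over BC.

**Remark 3.** The size condition asks only that $\log M$ exceed a logarithm of the other parameters. It keeps the student from spelling out its whole class through its proposals.

**Corollary 5.3.** *There are universal constants $c,C>0$ such that the following holds. Let $H$ be odd, $\epsilon\le10^{-3}$, $\sigma=0$ and $C(\kappa\log M)^2\le N\le M^{1/10}/(H\kappa)$. Let $m_j$ be the smallest intervention budget that gives sub-optimality at most $\epsilon$ with probability at least $1/2$, within $N$ episodes, on all instances with $\pi^*\in\Pi$ and $|\Pi|\le M$. Then, for $j=0,1,2$,*
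$$\frac{c\,\kappa^j\log M}{\log N}\le m_j\le C\,\kappa^j\log M\,(\log N)^{3/2}.$$

Finally, the factor $\sqrt H$ comes from variation in the quality of the expert's own actions. Suppose that on every feasible trajectory
$$\sum_{h=1}^H\mathbb E_{b\sim\pi^*(\cdot|s_h)}|Q(s_h,b)-V(s_h)|\le\Gamma .\tag{4}$$

**Theorem 5.4.** *Assume $\pi^*\in\Pi$ and (4). Run Algorithm 1 with $\omega_h\equiv1$ and $\Lambda=4\Gamma+15+\log N$, replacing the test $c_h\ge1$ by $S_h>\Lambda-1$. With probability at least $1-\delta$,*
$$J(\pi^*)-J(\hat\pi)\le\frac{4L\Lambda\log(|\Pi|/\delta)+4}{N}.$$

**Remark 4.** Condition (4) places no limit on the cost of a student's mistake. Every deterministic expert and every optimal stochastic expert has $\Gamma=0$. For these experts the horizon enters only through a logarithm.

## 6 Practical Implementation

Equation (2) enumerates $\Pi$. For softmax policies we can use an Online Newton Step [23] instead. Let
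$$\pi_\theta(a|s)\propto\exp\langle\theta,\varphi(s,a)\rangle,\qquad \theta\in\mathbb R^d,\quad\|\theta\|\le B,\quad\|\varphi\|\le1,\quad B\ge1 .$$
The student starts from $\theta_1=0$ and $A_0=I$, and plays $\pi_n=\pi_{\theta_n}$. It sets $u_n=\varphi(s,b)-\varphi(s,a)$ if $a$ is replaced by $b$ at $s$, and $u_n=0$ otherwise. It then updates
$$A_n=A_{n-1}+u_nu_n^\top,\qquad\theta_{n+1}=\arg\min_{\|\theta\|\le B}\big\|\theta-\theta_n-12B\,A_n^{-1}u_n\big\|_{A_n}.$$
Each correction costs one rank-one update and one projection onto a ball. The teacher is that of Algorithm 1.

**Theorem 6.1.** *If $\pi^*=\pi_{\theta^*}$ with $\|\theta^*\|\le B$, then with probability at least $1-\delta$,*
$$J(\pi^*)-J(\hat\pi)\le\frac{8B\Lambda\,[\,d\log(1+4N)+\log(1/\delta)\,]+3}{N}.$$

## 7 Conclusion

We determined the minimax number of interventions for three kinds of teacher. Access to the expert's values lowers it from $\kappa^2\log|\Pi|$ to $\kappa\log|\Pi|$, and a randomized threshold on accumulated Q-value gaps is optimal among all ways of using those values, up to logarithms.

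Our teacher needs exact values and an expert sample at every step, and we give no safety guarantee during training. The lower bound for value teachers uses order $\kappa$ actions, so smaller action sets may allow further savings. The optimal trade-off between episodes and interventions also remains open.

## A Proofs of Section 5 and Section 6

### A.1 Proof of Theorem 5.1

Let $\psi(z)=z/(1+\eta z)$. Every score in (3) satisfies $|z|\le2L$. Hence $|\eta z|\le1/2$ and $\psi(z)\in[-4L,2L]$.

**Lemma A.1.** *If $0<\eta\le1/4$ and $|\eta z|\le1/2$, then $1-e^{-z}+\frac18\mathbb I(z>1)\le\psi(z)$.*

*Proof.* For $z=-x\le0$, we have $x/(1-\eta x)\le x+2\eta x^2\le e^x-1$. For $z\ge0$, use $1-e^{-z}\le z/(1+z/2)$ and $\psi(z)\ge z/(1+z/4)$. The difference between these two fractions is
$$\frac{z^2/4}{(1+z/4)(1+z/2)}.$$
It is increasing and equals $2/15>1/8$ at $z=1$. ∎

In the next two lemmas, $a\sim q$ and $b\sim p$ are independent. For a distribution $\bar p$, write $z_{\bar p}=\ell(\bar p(b),q(b))-\ell(\bar p(a),q(a))$.

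**Lemma A.2 (Exchange).** *For every $F:\mathcal A^2\to[0,1]$,*
$$\mathbb E[F(a,b)e^{-z_p}]\le\mathbb E[F(b,a)]+3\gamma .$$

*Proof.* Whenever $q(a)p(b)>0$,
$$q(a)p(b)e^{-z_p}=\frac{q(a)}{q(a)+\gamma p(a)}\cdot\frac{p(b)}{p(b)+\gamma q(b)}\cdot\big(p(a)+\gamma q(a)\big)\big(q(b)+\gamma p(b)\big).$$
Bound the two fractions by one, multiply by $F(a,b)$ and sum. The terms containing $\gamma$ contribute at most $2\gamma+\gamma^2$. ∎

The next lemma controls both the loss in value and the squared gap.

**Lemma A.3 (One step).** *Let $x:\mathcal A\to[0,1]$ satisfy $\max x-\min x\le\mu$, and put $g=(x(b)-x(a))_+$. For $x_0,c\in[0,1]$, $\omega\in[1,3]$ and any $\bar p$,*
$$\mathbb E\Big[\omega\big(x(b)-x(a)\big)+c\big(\tfrac18g^2-(x(a)-x_0)^2\big)\Big]\le\omega\,\mathbb E[g\,\psi(z_{\bar p})]+12\gamma+22L\mu\,D_{\rm TV}(p,\bar p).$$

*Proof.* First let $\bar p=p$ and $z=z_p$. Lemma A.2 with $F=g$ gives
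$$\mathbb E[x(b)-x(a)]\le\mathbb E[g(1-e^{-z})]+3\gamma .\tag{5}$$
Put $v=\mathbb E(x(a)-x_0)^2$. Since $\mathbb I(z\le1)\le e\cdot e^{-z}$, Lemma A.2 also gives
$$\mathbb E[(x(b)-x_0)^2\,\mathbb I(z\le1)]\le e(v+3\gamma).$$
Use $g^2\le2(x(a)-x_0)^2+2(x(b)-x_0)^2$ when $z\le1$, and $g^2\le g$ otherwise. As $2+2e<8$, we obtain
$$\tfrac18\mathbb E g^2-v\le\tfrac18\mathbb E[g\,\mathbb I(z>1)]+3\gamma .\tag{6}$$
Add $\omega$ times (5) to $c$ times (6). Since $c\le\omega$, Lemma A.1 proves the claim.

For general $\bar p$, apply this case with $b\sim\bar p$, and then change the law of $b$ to $p$. The terms that depend on $b$ are
$$\omega x(b)+\tfrac c8\mathbb E_a g^2-\omega\,\mathbb E_a[g\,\psi(z_{\bar p})].$$
Their sum has oscillation at most $3\mu+\mu/8+18L\mu\le22L\mu$. The change of law costs at most this quantity times $D_{\rm TV}(p,\bar p)$. ∎

Let $\mathbb E_n$ denote expectation given the first $n-1$ episodes, and put $\epsilon_n=\mathbb E_{s\sim d^{\pi_n}}D_{\rm TV}(\pi^*(\cdot|s),\bar\pi(\cdot|s))$.

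**Lemma A.4 (One episode).**
$$J(\pi^*)-J(\pi_n)\le\Lambda\,\mathbb E_n\psi(z_n(\bar\pi))+\frac3N+12\gamma H+22L\mu H\epsilon_n .$$

*Proof.* Condition on the earlier episodes. Consider an uninterrupted rollout of $\pi_n$, with $b_h,g_h,\omega_h,S_h,X_h,c_h$ computed at every step. It is independent of $U$, and we couple the actual episode to agree with it until the intervention. Note that $X_h\in[0,1]$ and that $X_H$ is its return. Let $\tau$ be the first $h$ with $c_h\ge1$, or $H$ if there is none. Let $\zeta_h$ be the score (3) of $\bar\pi$ at $(s_h,a_h,b_h)$.

*Step 1: the law of the intervention.* For $h\le\tau$ we have $c_{h-1}<1$, and so $\omega_h\in[1,3]$. Moreover, $\prod_{h<\tau}(1+g_h^2/16)<N$. Since $\log(1+t/16)\ge t/17$ on $[0,1]$,
$$\sum_{h\le\tau}g_h^2\le1+17\log N\le18\log N .$$
Cauchy–Schwarz gives $S_\tau\le3\sqrt{18H\log N}$, and also $S_\tau\le3\mu H$. Thus $S_\tau\le\Lambda$.

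The teacher intervenes at $h$ exactly when $h\le\tau$ and $S_{h-1}\le U<S_h$. Since $\psi(0)=0$,
$$\Lambda\,\mathbb E_n\psi(z_n(\bar\pi))=\mathbb E\sum_{h\le\tau}\omega_hg_h\psi(\zeta_h).\tag{7}$$

*Step 2: a potential.* Define $Y_h=X_h-c_h(2-X_h^2)$. If $c_\tau\ge1$, then $Y_\tau\le0\le X_H$. Otherwise $\tau=H$, and again $Y_\tau\le X_H$. Therefore $\mathbb EY_\tau\le J(\pi_n)$.

For $2\le h\le\tau$, put $\Delta_h=X_h-X_{h-1}$. Then
$$\begin{aligned}Y_{h-1}-Y_h&=-\Delta_h-c_{h-1}(2X_{h-1}\Delta_h+\Delta_h^2)+(c_h-c_{h-1})(2-X_h^2)\\&\le-\omega_h\Delta_h+c_{h-1}\big(\tfrac18g_h^2-\Delta_h^2\big).\end{aligned}$$
Let $\mathcal F_{h-1}$ be the history through step $h-1$, including the expert samples. It determines $\omega_h$, $c_{h-1}$, $X_{h-1}$ and the event $\{h\le\tau\}$.

Put $x(\cdot)=\sum_{k<h}r(s_k,a_k)+Q(s_h,\cdot)$, which takes values in $[0,1]$. Then $x(a_h)=X_h$, and the Bellman equation gives $\mathbb E[x(b_h)\mid\mathcal F_{h-1}]=X_{h-1}$. Hence $-\Delta_h$ and $x(b_h)-x(a_h)$ have the same mean given $\mathcal F_{h-1}$. Apply Lemma A.3 conditionally on $(\mathcal F_{h-1},s_h)$, with $x_0=X_{h-1}$. On $\{h\le\tau\}$ this gives
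$$\mathbb E[Y_{h-1}-Y_h\mid\mathcal F_{h-1}]\le\mathbb E[\omega_hg_h\psi(\zeta_h)+e_h\mid\mathcal F_{h-1}],$$
where $e_h=12\gamma+22L\mu D_{\rm TV}(\pi^*(\cdot|s_h),\bar\pi(\cdot|s_h))$.

For the first step, $J(\pi^*)=\mathbb EQ(s_1,b_1)$, $\omega_1=1$ and $X_1-Y_1\le2c_1\le3/N$. Lemma A.3 with $c=0$ yields
$$J(\pi^*)-\mathbb EY_1\le\mathbb E[\omega_1g_1\psi(\zeta_1)+e_1]+3/N .$$
Sum these inequalities, bound $\sum_{h\le\tau}e_h$ by $\sum_{h\le H}e_h$, and use (7). ∎

**Lemma A.5.** *Let $(z_n)$ be an adapted sequence with $|\eta z_n|\le1/2$. With probability at least $1-\delta$,*
$$\eta\sum_{n\le N}\mathbb E_n\psi(z_n)\le\sum_{n\le N}\log(1+\eta z_n)+\log(1/\delta).$$

*Proof.* We have $\mathbb E_n[1/(1+\eta z_n)]=1-\eta\mathbb E_n\psi(z_n)\le\exp(-\eta\mathbb E_n\psi(z_n))$. The partial products of $\exp(\eta\mathbb E_n\psi(z_n))/(1+\eta z_n)$ therefore form a nonnegative supermartingale starting at one. Apply Markov's inequality. ∎

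*Proof of Theorem 5.1.* Suppose $a$ is replaced by $b$ at $s$ in episode $n$. Then $\pi_n(a|s)>0$, and moving a little mass from $a$ to $b$ cannot increase the objective in (2). The derivative in that direction is $\sum_\pi w_n(\pi)z_n(\pi)$, so this sum is nonpositive. Thus the total weight never increases. All weights are positive, so $w_{N+1}(\bar\pi)\le1$, that is,
$$\sum_n\log(1+\eta z_n(\bar\pi))\le\log|\Pi| .\tag{8}$$
By Lemma A.5, $\sum_n\mathbb E_n\psi(z_n(\bar\pi))\le4L\log(|\Pi|/\delta)$ with probability at least $1-\delta$. Average Lemma A.4 over $n$ and use $\gamma H=1/N$. ∎

### A.2 Proof of Theorem 5.2

We reduce to the following communication problem. Let $\phi_1,\dots,\phi_M$ be i.i.d. on a finite set, and let $\theta$ be independent and uniform on $[M]$. A finite-valued variable $Z$ is drawn from a fixed channel $P(\cdot|\phi_\theta)$ and has marginal law $P_0$. The student holds $\Phi=(\phi_i)_i$ and the teacher holds $Z$. They exchange messages, and the student outputs a list $\mathcal L\subseteq[M]$ of size at most $k$.

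Call the channel *$\beta$-weak* if every event $E$ satisfies
$$\mathbb E_\phi\big[P(E|\phi)^2\big]\le P_0(E)^{2-\beta}.$$

**Lemma A.6 (One-sided communication).** *Suppose the channel is $\beta$-weak. Suppose the teacher and the student have at most $e^{B_t}$ and $e^{B_s}$ possible message sequences, respectively. Put $G=16(16e^{B_t})^\beta$. If*
$$M\ge16kG\qquad\text{and}\qquad M\ge128G^2(B_t+B_s+3),$$
*then $\Pr(\theta\in\mathcal L)\le5/16$.*

*Proof.* Fix all public and private coins. For message sequences $u$ of the student and $v$ of the teacher, let $E_{u,v}$ be the set of $Z$ on which the teacher answers $u$ with $v$. Let $u(\Phi,v)$ be the student's sequence when it receives $v$. By induction over rounds, the teacher's actual sequence is $v$ if and only if $Z\in E_{u(\Phi,v),v}$. For each $\Phi$, these sets therefore partition the range of $Z$.

Call $(u,v)$ *large* if $P_0(E_{u,v})\ge e^{-B_t}/16$. For a large pair, the ratio $\lambda_{u,v}(\phi)=P(E_{u,v}|\phi)/P_0(E_{u,v})$ has mean one and second moment at most $G/16$. Its truncation $\tilde\lambda_{u,v}=\lambda_{u,v}\mathbb I(\lambda_{u,v}\le G)$ thus has mean at least $15/16$. By Hoeffding's inequality and a union bound,
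$$\frac1M\sum_i\tilde\lambda_{u,v}(\phi_i)\ge\frac{14}{16}\quad\text{for all large }(u,v),\tag{9}$$
except with probability $\exp(B_t+B_s-M/(128G^2))\le1/16$.

Fix $\Phi$ satisfying (9). Call the outcome *typical* if the actual pair is large and $\lambda_{u,v}(\phi_\theta)\le G$. For a large pair with $u=u(\Phi,v)$, the probability of a typical outcome with sequence $v$ and $\theta=i$ is
$$P_0(E_{u,v})\,\tilde\lambda_{u,v}(\phi_i)/M .$$
The large cells of the partition have total $P_0$-mass at least $15/16$. By (9), the outcome is typical with probability at least $\frac{15}{16}\cdot\frac{14}{16}>\frac{13}{16}$.

The list is determined by $(\Phi,v)$. Hence the probability of a typical outcome with $\theta\in\mathcal L$ is at most $kG/M\le1/16$. Altogether, $\Pr(\theta\in\mathcal L)\le\frac1{16}+\frac3{16}+\frac1{16}$. ∎

To verify weakness we use the General Hypercontractivity Theorem [24, Chapter 10]. Consider a finite product probability space in which every coordinate outcome has probability at least $\alpha$. Let $f=\sum_Sf^{=S}$ be the orthogonal decomposition of $f$, and let $T_\varrho f=\sum_S\varrho^{|S|}f^{=S}$. The theorem states that $\|T_\varrho f\|_2\le\|f\|_{t/(t-1)}$ whenever $t>2$ and $0\le\varrho\le(t-1)^{-1/2}\alpha^{1/2-1/t}$.

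Take $\alpha=1/4$ and $t=1+1/(4\varrho^2)$. For uniform coordinates with at most four values and $0<\varrho<1/2$, we obtain
$$\|T_\varrho\mathbb I_E\|_2^2\le P_0(E)^{2/(1+4\varrho^2)}\le P_0(E)^{2-8\varrho^2}.\tag{10}$$

*Proof of Theorem 5.2.* Put $T=NH$ and note that $\kappa\ge1000$. We may assume that $m\le T$ and that the teacher stays silent after $m$ interventions on every input.

*Step 1: two local models.* Each model specifies a joint law $\nu$ of a type $f$ and a sign function $y:\mathcal A\to\{\pm1\}$. It also specifies an action distribution $p_f$ and a rational number $\xi\in[18/\kappa,36/\kappa]$.

- For $j\in\{0,2\}$, let $\mathcal A=\{\pm1\}$. The type $f$ is a uniform sign, $y(a)=af$, and $p_f(a)=(1+\xi af)/2$.
- For $j=1$, choose an integer $K$ with $\kappa/36\le4K-1\le\kappa/18$, so that $K\ge8$. Let $|\mathcal A|=4K$ and $\xi=1/(4K-1)$. The type $f$ is uniform on $\mathcal A$, and $p_f$ is uniform on $\mathcal A\setminus\{f\}$. The set $D=y^{-1}(-1)$ is uniform among the sets of size $2K$ that contain $f$.

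In both models, $|\mathcal A|\le\kappa/2$, $\mathbb Ey(a)=0$ for each $a$, and $\sum_ap_f(a)y(a)=\xi$ almost surely.

*Step 2: the MDP.* Take a large finite set $\mathcal X$ of contexts. The state at step $h$ is $(x_1,a_1,\dots,x_{h-1},a_{h-1},x_h)$, where the contexts are i.i.d. uniform and the actions are those executed.

Draw $\theta$ uniformly from $[M]$. Let $\nu_\theta$ be the law of $(f_1,\dots,f_M,y)$ in which $(f_\theta,y)\sim\nu$ and the other types are independent and uniform. Label each context $x$ with a tuple $(f_1(x),\dots,f_M(x),y_x)$. Choose the labeling uniformly among those whose empirical distribution is exactly $\nu_\theta$. This is possible for arbitrarily large $|\mathcal X|$.

Define $\pi^{(i)}(\cdot|s_h)=p_{f_i(x_h)}$, $\Pi=\{\pi^{(i)}:i\in[M]\}$ and $\pi^*=\pi^{(\theta)}$. We give the student the whole table $F=(f_i(x))_{i,x}$. The only reward is $\mathbb I(\sum_hy_{x_h}(a_h)>0)$, paid at the last step.

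Under the expert, the signs $y_{x_h}(a_h)$ are i.i.d. with mean $\xi$. Write $H=2n+1$. Differentiating the binomial tail gives
$$J(\pi^*)=\frac12+\frac H2\binom{2n}n4^{-n}\int_0^\xi(1-t^2)^n\,dt\ge\frac12+\frac{\xi\sqrt H}{6}\ge\frac12+3\epsilon .\tag{11}$$
Here we used $\binom{2n}n4^{-n}\ge(2H)^{-1/2}$, and $(1-t^2)^n\ge1/2$ for $t^2\le\xi^2\le1/H$.

*Step 3: a good policy yields a short list.* Fix $F$ and $\hat\pi$. Let $J_i$ be the value of $\hat\pi$ when the sign function at each step is drawn afresh from $\nu(\cdot|f_i(x_h))$. The student can compute
$$\mathcal L=\{i:J_i\ge1/2+\epsilon\}.$$
In a test episode, the vectors $W_i=(f_i(x_h))_{h\le H}$ are independent across $i$. The action sequence $\mathbf a$ therefore satisfies $\sum_iI(\mathbf a;W_i)\le H\log|\mathcal A|$, where $I$ is mutual information. If the sign functions were independent of $\mathbf a$, the value would be $1/2$. Data processing and Pinsker's inequality give $(J_i-1/2)^2\le I(\mathbf a;W_i)/2$. Hence
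$$|\mathcal L|\le k:=\tfrac12\kappa^2\log|\mathcal A| .$$

Below, $o(1)$ refers to $|\mathcal X|\to\infty$ with all other parameters fixed, uniformly over protocols. Condition on $\theta$, $F$, the training history and the labels of the visited contexts. Two independent test episodes inspect at most $2H$ further labels. Sampling boundedly many labels without replacement is within $o(1)$ in total variation of sampling with replacement. So the conditional first and second moments of $J(\hat\pi)$ are $J_\theta+o(1)$ and $J_\theta^2+o(1)$. Chebyshev's inequality and (11) now give
$$\Pr\big(J(\pi^*)-J(\hat\pi)\le\epsilon\big)\le\Pr(\theta\in\mathcal L)+o(1).\tag{12}$$

*Step 4: training is a communication protocol.* The $T$ training contexts do not depend on the actions, so we draw them in advance. Up to $o(1)$ in total variation, they are distinct and their labels are i.i.d. from $\nu_\theta$, independently of their names. We treat the names as public coins.

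Given $\theta$ and these contexts and labels, $F$ is uniform among the tables that have the prescribed empirical law and the observed types. This conditional law involves neither $\theta$ nor the sign functions. The student can thus generate $F$ privately from $\phi_i=(f_i(x_t))_{t\le T}$, $i\in[M]$.

By exactness of the empirical law, $r(s_h,\cdot)$ and $Q(s_h,\cdot)$ are fixed functions of the executed actions and of $y_{x_1},\dots,y_{x_h}$. So is $V(s_h)$, because $\sum_ap_f(a)y(a)=\xi$ at every context. It remains to generate each teacher's observations from a weak channel.

*Policy teacher.* Take $Z=\phi_\theta$. In the binary model, all observations can be generated from $Z$. This channel is $1$-weak.

*Action teacher.* Let $Z$ be the $T$ expert samples. Then $P(E|\phi)=(T_\xi\mathbb I_E)(\phi)$. By (10), the channel is $8\xi^2$-weak.

*Value teacher.* For each $t$, draw a public uniform bijection $\iota_t:\mathcal A\to[K]\times[4]$, and express the types in these coordinates. They remain i.i.d. uniform and independent of the bijections. Write $\iota_t(f_\theta(x_t))=(k_t,l_t)$. Define $Z\in[4]^{T\times K}$ by $Z_{t,k_t}=l_t$, with all other entries independent and uniform.

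The teacher generates its observations at time $t$ as follows:

1. Form the $K$-element set $C_t=\iota_t^{-1}\{(i,Z_{t,i}):i\in[K]\}$, which contains $f=f_\theta(x_t)$.
2. Draw $D_t\supseteq C_t$ uniformly among the sets of size $2K$.
3. With probability $(2K-1)/(4K-1)$, draw $b_t$ uniformly from $D_t\setminus C_t$. Otherwise draw it uniformly from $\mathcal A\setminus D_t$.

Given the original types, and averaging over $\iota_t$, the law of $(D_t,b_t)$ is invariant under permutations of $\mathcal A$ that fix $f$. It is supported on $\{f\in D,\ b\ne f\}$. This set has two orbits, $b\in D$ and $b\notin D$, and they receive the same masses as in the local model. The simulation is therefore exact, and it is independent across $t$.

Here $P_0$ is uniform, and $\phi_\theta$ reveals the entries of $Z$ in the independent random set $\mathcal I=\{(t,k_t):t\le T\}$. Consequently,
$$\mathbb E_\phi[P(E|\phi)^2]=\sum_S\Pr(S\subseteq\mathcal I)\,\|\mathbb I_E^{=S}\|_2^2\le\sum_SK^{-|S|}\|\mathbb I_E^{=S}\|_2^2=\|T_{1/\sqrt K}\mathbb I_E\|_2^2 .$$
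By (10), the channel is $(8/K)$-weak.

In all three cases, $\beta\le\min\{1,\ 11000/\kappa^j\}$.

*Step 5: counting.* The teacher has at most $(1+T|\mathcal A|)^m$ message sequences, so we may take $B_t=m\log(T\kappa)$. For the student, take $B_s=T(\log|\mathcal A|+\sigma)$. With $W=(\sigma+1)T\kappa\ge1000$, we have $k\le W^3$ and $B_t+B_s+3\le2W^2$.

Suppose $\beta B_t\le\frac14\log M$. Then $G\le256M^{1/4}$, and $M\ge W^{10}$ gives
$$16kG\le2^{12}W^3M^{1/4}\le M,\qquad128G^2(B_t+B_s+3)\le2^{24}W^2M^{1/2}\le M .$$
By Lemma A.6 and (12), the success probability averaged over our instances is at most $5/16+o(1)$. For large $|\mathcal X|$ this contradicts the hypothesis. Therefore $m\log(T\kappa)>(\log M)/(4\beta)$, which proves the theorem. ∎

### A.3 Proof of Corollary 5.3

Since $H\le\kappa^2\le N$, we have $\log(NH\kappa)=O(\log N)$. The lower bounds follow from Theorem 5.2. In each upper bound, training stops once the stated number of episodes is reached.

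For $j=1$, Theorem 5.1 needs $O(\kappa\log M\,\log^{3/2}(\kappa\log M))$ episodes, with at most one intervention in each.

For $j=2$, the teacher executes $b_h$ at every step and the student runs BC with the logarithmic loss. By [2, Proposition 2.1], with probability at least $1-\delta$ the squared Hellinger distance between the trajectory laws of $\hat\pi$ and $\pi^*$ after $n$ episodes is $O(\log(M/\delta)/n)$. The sub-optimality is at most a constant times the Hellinger distance. So $n=O(\log M/\epsilon^2)$ suffices, and $nH=O(\kappa^2\log M)$.

For $j=0$, use the halving algorithm [25] with shared randomness. A fresh uniform seed at each step turns every policy into a deterministic rule through its inverse distribution function. The student proposes a plurality action of the surviving policies. At the first disagreement with the expert's rule in an episode, the teacher intervenes with the expert's action, and the student removes all policies that disagree with it. At most half survive, so there are at most $\log_2M$ interventions.

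Let $I_i$ indicate an intervention in episode $i$, and put $\alpha_i=\mathbb E_iI_i$. Coupling the student and the expert through their seeds gives $J(\pi^*)-J(\pi_i)\le\alpha_i$. Since $\mathbb E_i2^{-I_i}\le e^{-\alpha_i/2}$, the argument of Lemma A.5 gives $\sum_{i\le n}\alpha_i\le2\log(M/\delta)$ with probability at least $1-\delta$. The uniform mixture therefore succeeds after $n=O(\log M/\epsilon)$ episodes. ∎

### A.4 Proof of Theorem 5.4

Use the uninterrupted rollout of Lemma A.4 with $\bar\pi=\pi^*$. Now let $\tau$ be the first step with $S_h>\Lambda-1$, or $H$ if there is none. Then $S_\tau\le\Lambda$, so (7) holds. Also $X_\tau-X_H\le\mathbb I(S_\tau>\Lambda-1)$. The Bellman equation and (5) give
$$J(\pi^*)-J(\pi_n)\le\mathbb E\sum_{h\le\tau}g_h(1-e^{-\zeta_h})+3\gamma H+\Pr(S_\tau>\Lambda-1).\tag{13}$$

Put $A(\cdot)=Q(s_h,\cdot)-V(s_h)$, so that $g_h\le A(b_h)_++A(a_h)_-$. Condition on the history and $s_h$. Both $A(b_h)_+$ and $A(b_h)_-$ have mean $\frac12\mathbb E|A(b_h)|$. Lemma A.2 with $F(a,b)=A(a)_-$ therefore gives
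$$\mathbb E[g_h\mathbb I(\zeta_h\le1)]\le\mathbb EA(b_h)_++e\big(\mathbb EA(b_h)_-+3\gamma\big)\le2\,\mathbb E|A(b_h)|+9\gamma .$$
By (4), these conditional means sum to at most $2\Gamma+3$ on every trajectory.

Let $S'=\sum_{h\le\tau}g_h\mathbb I(\zeta_h\le1)$. Since $e^t\le1+2t$ on $[0,1]$, the usual exponential supermartingale gives $\mathbb Ee^{S'}\le e^{4\Gamma+6}$. Thus $S'\le4\Gamma+6+\log N=\Lambda-9$, except with probability $1/N$. Outside this exception, $S_\tau>\Lambda-1$ forces $S_\tau-S'>8$. Hence
$$\Pr(S_\tau>\Lambda-1)\le\frac1N+\frac18\,\mathbb E\sum_{h\le\tau}g_h\mathbb I(\zeta_h>1).$$
Substituting into (13), and using Lemma A.1 and (7), we obtain
$$J(\pi^*)-J(\pi_n)\le\Lambda\,\mathbb E_n\psi(z_n(\pi^*))+4/N .$$
Average over $n$, and apply (8) and Lemma A.5. ∎

### A.5 Proof of Theorem 6.1

For softmax policies, the unclipped score in (1) is $z_n=\langle\theta^*-\theta_n,u_n\rangle$, and $|z_n|\le4B$. Take $\eta=1/(8B)$. Then Lemma A.1 applies, and Lemma A.2 holds for this score with $\gamma=0$. The proofs of Lemmas A.3 and A.4 with $\bar\pi=\pi^*$ give
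$$J(\pi^*)-J(\pi_n)\le\Lambda\,\mathbb E_n\psi(z_n)+3/N .\tag{14}$$

Put $\alpha=12B=3/(2\eta)$. The projection does not increase the $A_n$-distance to $\theta^*$, so
$$\|\theta_{n+1}-\theta^*\|_{A_n}^2\le\|\theta_n-\theta^*\|_{A_{n-1}}^2+z_n^2-2\alpha z_n+\alpha^2u_n^\top A_n^{-1}u_n .$$
Moreover, $u_n^\top A_n^{-1}u_n=1-\det A_{n-1}/\det A_n\le\log(\det A_n/\det A_{n-1})$. Summing over $n$ gives
$$\sum_n(2\alpha z_n-z_n^2)\le B^2+\alpha^2d\log(1+4N).$$
Since $\log(1+t)\le t-t^2/3$ for $|t|\le1/2$,
$$\sum_n\log(1+\eta z_n)\le\frac{\eta^2}3\sum_n(2\alpha z_n-z_n^2)\le\frac1{192}+\frac34d\log(1+4N)\le d\log(1+4N).$$
Apply Lemma A.5 and average (14) over $n$. ∎
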